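\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\alg}{\textsc{CTC}}
\newcommand{\hnn}{\textsc{HNN}}
\newcommand{\cbn}{\textsc{CBNN}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bo}{\mathcal{O}}
\newcommand{\tmo}{\tilde{\mathcal{O}}}
\newcommand{\ind}[1]{\llbracket#1\rrbracket}
\newcommand{\set}[2]{\{#1\,|\,#2\}}
\newcommand{\rk}{\operatorname{rk}}

\title{A Parameter-Free Cover Tree Approach to Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial contextual bandits whose contexts lie in a metric space. The hierarchical nearest neighbour algorithm of Pasteris, Hicks and Mavroudis competes with any policy while holding out any set of contexts. However, its regret bound is near-optimal only if a parameter has been tuned to a packing number $\Psi$ of the unknown policy, and the bound worsens as differently labelled contexts approach each other. We remove both limitations. With $K$ actions and $T$ trials, one untuned algorithm has regret $\tmo(\sqrt{\Psi KT})$ for all policies and held-out sets at once. This is optimal up to logarithms of $K$ and $T$, and is achieved with no increase in the time per trial.
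\end{abstract}

\section{Introduction}

A learner meets $T$ contexts from a metric space, one per trial. For each context it picks one of $K$ actions and sees the loss of that action only. The contexts and losses are arbitrary, but are fixed before play. The learner would like to do nearly as well as every policy that tends to give nearby contexts the same action.

Pasteris, Hicks and Mavroudis \cite{NN} approached this problem by linking each trial to an earlier one and running a bandit algorithm, \cbn, on the resulting tree. Their later algorithm \hnn\ \cite{HNN} chooses the links so that an arbitrary set of trials, called a \emph{margin}, can be held out when the complexity of a policy is measured. The main result of that paper, Theorem 5.1, bounds the expected loss by:\footnote{The bound is printed in \cite{HNN} with a minus sign after the first $\rho$. The result of \cite{NN} from which it is derived shows that a plus is meant. We read $\ln(1/\Omega)$ as being at least $1$. There is also a journal version \cite{HNNj}, which includes a stochastic analysis and experiments. Our comparisons are with the arXiv version.}
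\begin{equation}\label{old}
\sum_{t\in[T]}\mu_t+\tmo\left(\Psi\ln(1/\Omega)^2+\left(\rho+\frac{\Psi\ln(1/\Omega)}{\rho}\right)\sqrt{KT}\right)
\end{equation}
Here $\mu_t$ is the expected loss of the policy (relaxed inside the margin), $\Psi$ is a packing number, $\Omega$ is the least distance from a context to a differently labelled one outside the margin, and $\rho$ is a parameter of the algorithm. The best value of $\rho$ depends on $\Psi$. But $\Psi$ depends on the policy and the margin, which are chosen in hindsight.

We give an algorithm \alg\ (cover tree with challengers) whose expected loss, for every policy and margin, is at most:
\begin{equation*}
\sum_{t\in[T]}\mu_t+\tmo\left(\sqrt{\Psi KT}\right)
\end{equation*}
Throughout, $\tmo$ hides logarithms of $K$ and $T$ only. The parameter $\rho$, the quantity $\Omega$ and the additive term have all gone, and our $\Psi$ and $\mu_t$ are no larger than those of \cite{HNN}. We also prove a matching lower bound. The central step is a high-probability bound for bandits on any growing tree, which removes $\rho$ from the main theorem of \cite{NN} as well.

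Removing $\rho$ is a model selection problem \cite{FKL}. Marinov and Zimmert \cite{MZ} showed that, for general policy classes, the optimal rates cannot all be attained at once. They showed the same for action sequences with an unknown number of switches when the adversary is adaptive. The work closest to ours is that of Zhang \cite{Zhang}, who recently obtained expected regret $\tmo(\sqrt{(S+1)KT})$ against sequences with $S$ switches, for all $S$ at once, when the adversary is oblivious. That is the case in which the tree is a path. The outline of our bandit algorithm is Zhang's: a main learner that is updated on a random half of the trials, local subroutines with random learning rates and a prior that favours the main learner, and a doubling of the learning rate once the subroutines have earned enough credit.

Two things are needed to pass from a path to a tree that is revealed online. First, Zhang's subroutines live on intervals of time, whereas a simple policy on a tree may switch action on every trial. We replace the intervals by \emph{cells}, which are sets of trials computed online from the tree. Second, cells are interleaved in time, so any number of them may be unfinished at the random moment when the learning rate doubles. We handle this with a main learner that has small regret on each cell separately, and with a quota on each subroutine. Together these make the credit concentrate at all times.

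The remaining ingredients have the following origins. Our tree is a form of cover tree \cite{BKL,KL}, and the margin and packing framework is that of \cite{HNN}. Flattening a tree into a list comes from \cite{HLP}, and dyadic intervals of such a list were used in \cite{HR}, in both cases for graphs known in advance. Dyadic intervals of time are used in \cite{DGS}. Our main learner is a specialist algorithm \cite{FSSW}; see \cite{Gang} for specialists with bandit feedback on a known graph. Our weight update uses a logarithmic variant of implicit exploration \cite{Neu,Sakhi}.

\section{The Issue with Hierarchical Nearest Neighbour}

We illustrate the cost of having to choose $\rho$ with two problems in the plane, each with two actions. In the first, the contexts form two well separated clusters and the policy is constant on each. Then $\Psi$ and $\Omega$ are constants, and the regret term of \eqref{old} is $\tmo((\rho+1/\rho)\sqrt T)$.

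In the second, the contexts are spread uniformly over a disc and the policy splits the disc along a diameter. Holding out a strip of width $\epsilon$ costs $\bo(\epsilon T)$ and leaves $\Psi\in\tmo(1/\epsilon)$. For the best $\epsilon$, the regret given by \eqref{old} is $\tmo(T^{3/4}\rho^{-1/2}+\rho\sqrt T)$, which is smallest at $\rho=T^{1/6}$. Up to logarithms, the guarantees are therefore:
\begin{center}
\begin{tabular}{l|cc}
 & two clusters & split disc\\ \hline
\hnn\ with $\rho=1$ & $T^{1/2}$ & $T^{3/4}$\\
\hnn\ with $\rho=T^{1/6}$ & $T^{2/3}$ & $T^{2/3}$\\
\alg & $T^{1/2}$ & $T^{2/3}$
\end{tabular}
\end{center}
More generally, for every $\rho$ and $N$, the ratio of $\rho+\Psi/\rho$ to $\sqrt\Psi$ is at least $N^{1/4}$ at one of $\Psi=1$ and $\Psi=N$.

The dependence on $\Omega$ is a separate matter. Take three very tight clusters, two of which are at distance $\Omega$ and have different labels, while the third is far from both. Then $\Psi\leq3$ however small $\Omega$ is. At $\Omega=e^{-\sqrt T}$ the bound \eqref{old} is vacuous for every $\rho$, whereas \alg\ still has regret $\tmo(\sqrt T)$.

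\section{Problem Description}

We use the game of \cite{HNN}. Write $[n]:=\{1,\dots,n\}$, and let $\ind{P}$ be $1$ if $P$ is true and $0$ otherwise. There are $T\geq2$ \emph{trials} and $K\geq2$ \emph{actions}, and \emph{Learner} knows both numbers. Before play, \emph{Nature} fixes:
\begin{itemize}
\item A metric $\bs\Delta\in[0,1]^{T\times T}$ on $[T]$, where $\Delta_{s,t}$ stands for the distance between the contexts of trials $s$ and $t$. As in \cite{HNN}, distinct trials are at positive distance.
\item A distribution on $[0,1]$ for each $t\in[T]$ and $a\in[K]$. The \emph{loss} $\ell_{t,a}$ is drawn from it before play, and the losses are independent of Learner's random choices.
\end{itemize}
Trial $t$ has three steps:
\begin{enumerate}
\item Learner gains access to $\Delta_{s,t}$ for all $s\leq t$.
\item Learner picks $a_t\in[K]$.
\item Learner observes and incurs $\ell_{t,a_t}$.
\end{enumerate}
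In running times we charge one unit for a distance query, a random draw or an arithmetic operation on real numbers.

\section{The Algorithm}

On each trial \alg\ finds a parent, uses the parents to find some cells, and uses the cells to choose an action. Its only input besides $T$ and $K$ is a confidence level $\delta\in(0,1)$, which is $1/T$ unless stated otherwise. Define:
\begin{equation*}
h:=\lceil\log_2T\rceil\quad;\quad D:=(h+1)^2\quad;\quad L:=\ln(5KT^4/\delta)
\end{equation*}
and, for all integers $i\geq0$:
\begin{equation*}
\eta_i:=2^i\sqrt{L/(KT)}\quad;\quad B_i:=\eta_iKT=2^i\sqrt{LKT}
\end{equation*}
If $\eta_0>1$ then our loss bounds are trivial and \alg\ plays arbitrarily.

\paragraph{The parent.} Every trial $t$ receives a \emph{radius} $\sigma_t$, starting with $\sigma_1:=1$. For $t>1$ let:
\begin{equation*}
\mc H_t:=\set{s\in[t-1]}{\Delta_{s,t}\leq\sigma_s}
\end{equation*}
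This set contains $1$. The \emph{parent} $p_t$ is an element of $\mc H_t$ nearest to $t$, and $\sigma_t$ is the integer power of two with $\sigma_t<\Delta_{p_t,t}\leq2\sigma_t$.

\paragraph{The cells.} We keep the trials in a list, inserting each $t>1$ immediately after $p_t$. Write $r\preceq t$ if $r=t$ or $r$ comes before $t$ in the list. Later insertions do not affect this relation. For $s,t\in[T]$ define:
\begin{equation*}
\rk_s(t):=|\set{r\in[s]}{r\preceq t}|
\end{equation*}
which lies in $[s]$ because $1$ heads the list. A \emph{dyadic interval} of \emph{order} $k\in\{0,\dots,h\}$ is a subset of $[2^h]$ of the form $\{m2^k+1,\dots,(m+1)2^k\}$ with $m$ an integer. A \emph{cell} is a pair $c=(I,J)$ of dyadic intervals. We say that $c$ \emph{contains} trial $t$, and write $t\in c$, when:
\begin{equation*}
t\in I\quad\text{and}\quad\rk_{\min I}(t)\in J
\end{equation*}
Let $\mc C_t$ be the set of cells containing $t$. It is known on trial $t$ and has exactly $D$ elements, one for each pair of orders. In particular, at most $DT$ cells are non-empty.

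\paragraph{The action.} We use one update rule throughout. Let $q$ be a probability distribution with full support on a finite set. To \emph{update $q$ at $b$ with loss $x$ and rate $\alpha$} is to multiply $q(b)$ by $q(b)/(q(b)+\alpha x)$ and then renormalise. The result is written $q^+$.

The trials are divided into \emph{phases} $i=0,1,2,\dots$. At the start of phase $i$ we set the \emph{credit} $C$ to $0$ and initialise every cell $c$ as follows. (The implementation does this lazily.)
\begin{itemize}
\item Set $w(c,a)\leftarrow1$ for all $a\in[K]$. These weights form the main learner.
\item Set $\pi_c(0)\leftarrow DT/(DT+1)$ and $\pi_c(a)\leftarrow1/(K(DT+1))$ for all $a\in[K]$. The distribution $\pi_c$ is the \emph{challenger} of $c$. Its option $0$ means ``follow the main learner''.
\item Draw $j_c\in\{1,2,\dots\}$ independently, with $\Pr(j_c=j)=2^{-j}$. The challenger has rate $\alpha_c:=2^{j_c}\eta_i$ and \emph{quota} $m_c:=\ind{\alpha_c\leq1}\lfloor T/2^{j_c}\rfloor$.
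\end{itemize}
A trial $t$ of phase $i$ runs as follows:
\begin{enumerate}
\item Let $q_t$ be the distribution on $[K]$ with $q_t(a)\propto\sum_{c\in\mc C_t}w(c,a)$. Draw $b_t$ from $q_t$.
\item Independently draw $c_t$, which is the symbol $\star$ with probability $1/2$ and is each cell of $\mc C_t$ with probability $1/(2D)$.
\item If $c_t=\star$ then:
\begin{enumerate}
\item Play $a_t:=b_t$ and add $\ell_{t,a_t}$ to $C$.
\item Obtain $q_t^+$ by updating $q_t$ at $b_t$ with loss $\ell_{t,a_t}$ and rate $\eta_i$.
\item For all $c\in\mc C_t$ and $a\in[K]$, multiply $w(c,a)$ by $q_t^+(a)/q_t(a)$.
\end{enumerate}
\item If $c_t$ is a cell $c$, call $t$ \emph{live} when $c$ was drawn on fewer than $m_c$ earlier trials of this phase. Then:
\begin{enumerate}
\item If $t$ is live, draw $o_t$ from $\pi_c$. Otherwise set $o_t:=0$.
\item Play $a_t:=b_t$ if $o_t=0$, and $a_t:=o_t$ otherwise. Subtract $\ell_{t,a_t}$ from $C$.
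\item If $t$ is live, replace $\pi_c$ by its update at $o_t$ with loss $\ell_{t,a_t}$ and rate $\alpha_c$.
\end{enumerate}
\item If $C\geq70LB_i$ then phase $i+1$ starts on the next trial.
\end{enumerate}
Since $C\leq T$, phase $i+1$ can start only if $70LK\eta_i\leq1$. Hence $\eta_i\leq1$ in every phase that is reached.

\section{Performance}

The following constants appear in the analysis only. Choose any $z\in(0,1/6)$ and let:
\begin{equation*}
\lambda:=(1+2z)/(1-6z)
\end{equation*}
Let $\Lambda$ be the least distance between two distinct trials. Fix a \emph{policy} $\bs y\in[K]^T$ and a \emph{margin} $\mc M\subsetneq[T]$, neither of which is known to Learner. For $t\in[T]$ define:
\begin{equation*}
\gamma_t:=\min\set{\Delta_{s,t}}{s\notin\mc M\wedge y_s\neq y_t}\quad;\quad\theta_t:=\min\set{\Delta_{s,t}}{s\notin\mc M}
\end{equation*}
with $\gamma_t:=1$ if the first set is empty. A \emph{packing} is a set of trials in which all distinct $s$ and $t$ satisfy:
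\begin{equation*}
\Delta_{s,t}>z\min(\gamma_s,\gamma_t)
\end{equation*}
Let $\Psi$ be the largest size of a packing. Finally, define:
\begin{equation*}
\mc Y_t:=\set{y_s}{s\notin\mc M\wedge\Delta_{s,t}\leq\lambda\theta_t}\quad;\quad\mu_t:=\max\set{\E[\ell_{t,a}]}{a\in\mc Y_t}
\end{equation*}
Outside the margin $\mu_t$ is simply $\E[\ell_{t,y_t}]$. Our main result is the following.

\begin{theorem}\label{mainth}
For every policy, every margin and every $z\in(0,1/6)$, \alg\ satisfies:
\begin{equation*}
\sum_{t\in[T]}\E[\ell_{t,a_t}]\leq\sum_{t\in[T]}\mu_t+\bo\left(\ln(KT)^5\sqrt{\Psi KT}\right)
\end{equation*}
where the implied constant is absolute. The time per trial is in $\bo(T+\ln(T)^2\ln K)$, and is in $\bo(\ln(1/\Lambda)+\ln(T)^2\ln K)$ when $\bs\Delta$ has bounded doubling dimension. The space is in $\bo(T\ln(T)^2\ln K)$.
\end{theorem}

The constants allowed in \cite{HNN} always satisfy $z<1/24$ and $\lambda>2$. We may take $z=1/14$, which gives $\lambda=2$. Raising $z$ cannot increase $\Psi$. Likewise, neither lowering $\lambda$ nor our restriction of $\mc Y_t$ to labels from outside the margin can increase $\mu_t$. Since $\rho+\Psi/\rho\geq2\sqrt\Psi$, Theorem \ref{mainth} therefore gives the bound \eqref{old} for all values of $\rho$ simultaneously.

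The price is paid in logarithms. Our regret has a higher power of $\ln(KT)$ than that of a perfectly tuned \cbn, and our space exceeds that of \hnn\ by a factor of $\ln(T)^2$. We have not tried to optimise the constants.

The cells and actions of \alg\ depend on the metric only through the parents. Following \cite{NN}, define the \emph{complexity} of $\bs u\in[K]^T$ as:
\begin{equation*}
\Phi(\bs u):=1+\sum_{t=2}^T\ind{u_t\neq u_{p_t}}
\end{equation*}
Theorem \ref{mainth} rests on the following result, in which the parents are arbitrary.

\begin{theorem}\label{treeth}
Fix any losses and any parents $p_t\in[t-1]$, with $p_t$ revealed at the start of trial $t$. Choose cells and actions as in \alg. With probability at least $1-\delta$, every $\bs u\in[K]^T$ satisfies:
\begin{equation*}
\sum_{t\in[T]}(\ell_{t,a_t}-\ell_{t,u_t})\leq800DL^2\sqrt{(12D\Phi(\bs u)+L)KT}\in\bo\left(L^5\sqrt{\Phi(\bs u)KT}\right)
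\end{equation*}
This takes $\bo(\ln(T)^2\ln K)$ time per trial and $\bo(T\ln(T)^2\ln K)$ space.
\end{theorem}

For comparison, \cbn\ has expected regret $\tmo((\rho+\Phi(\bs u)/\rho)\sqrt{KT})$ with the same time per trial \cite[Theorem 3.3]{NN}. When $p_t=t-1$, Theorem \ref{treeth} recovers the rate of \cite{Zhang} up to logarithms, now with high probability and in time logarithmic in $K$. By \cite{MZ}, this special case already shows that the theorem cannot be extended to adaptive adversaries.

Letting $z\to0$ in Theorem \ref{mainth} brings $\lambda$ arbitrarily close to $1$. The next result shows that the rate cannot be improved beyond logarithms, and that $\lambda=1$ is impossible.

\begin{theorem}\label{lowth}
Fix $z\in(0,1/6)$ and any algorithm.
\begin{enumerate}
\item For every positive integer $N\leq T/K$ there are an instance and a policy, with empty margin, such that $\Psi=N$ and the expected loss is at least $\sum_t\mu_t+\sqrt{NKT}/30$.
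\item Suppose that $\mc Y_t$ is defined with $\lambda=1$. Then there are an instance, a policy and a margin such that $\Psi\leq1+4/z$, every $\mu_t$ is zero, and the expected loss is at least $(T-2)/2$.
\end{enumerate}
\end{theorem}

\section{When in Euclidean Space}

Fix a dimension $d$, and let $\mc B(v,r)$ be the closed euclidean ball in $\mathbb R^d$ with centre $v$ and radius $r$. Suppose that $\Delta_{s,t}=\|x_s-x_t\|$ for contexts $x_1,\dots,x_T\in\mc B(0,1/2)$. Take any function $\tilde y:\mc B(0,1/2)\to[K]$. Its \emph{decision boundary} $\mc D$ is the set of points at which it is not locally constant. The following improves Theorem 6.1 of \cite{HNN}, which has $\rho+N/\rho$ where we have $\sqrt N$.

\begin{theorem}\label{eucth}
Fix constants $\kappa>0$ and $\xi>1$. Let $\mc D$ be covered by $N\geq1$ balls $\mc B(v_i,r_i)$, each with $r_i\geq T^{-\kappa}$. Let $\mc M$ consist of the trials whose contexts lie in $\bigcup_i\mc B(v_i,\xi r_i)$. Then \alg\ satisfies:
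\begin{equation*}
\sum_{t\in[T]}\E[\ell_{t,a_t}]\leq\sum_{t\notin\mc M}\E[\ell_{t,\tilde y(x_t)}]+|\mc M|+\tmo\left(\sqrt{NKT}\right)
\end{equation*}
\end{theorem}

For example, let $K\leq T$, $\beta\geq0$ and $\nu>0$. Suppose that, for every $\epsilon\in(0,1]$, the set $\mc D$ can be covered by $\bo(\epsilon^{-\beta})$ balls of radius $\epsilon$, and that $\bo(\epsilon^\nu T)$ contexts lie within $\epsilon$ of $\mc D$. Taking $\epsilon=(K/T)^{1/(\beta+2\nu)}$ shows that the expected regret against $\tilde y$ is in:
\begin{equation*}
\tmo\left(T(K/T)^{\nu/(\beta+2\nu)}\right)
\end{equation*}
The algorithm is told none of $d$, $\beta$ and $\nu$. For $\beta=d-1$ and $\nu=1$ this is the rate $T^{d/(d+1)}K^{1/(d+1)}$, which \cite{NN} obtains by tuning both $\rho$ and a grid to that case.

\section{Proof of Theorem \ref{mainth}}

We show that every policy and margin can be replaced by a policy $\hat{\bs y}$ of complexity at most $\Psi$ whose expected loss on each trial $t$ is at most $\mu_t$. We then apply Theorem \ref{treeth}, which is proved independently in the next section. Ancestors and descendants refer to the tree defined by the parents, and each trial counts as its own ancestor and descendant.

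\begin{lemma}\label{seplem}
Distinct trials $s$ and $t$ satisfy $\Delta_{s,t}>\min(\sigma_s,\sigma_t)$.
\end{lemma}

\begin{proof}
Let $s<t$. If $s\notin\mc H_t$ then $\Delta_{s,t}>\sigma_s$. Otherwise $\Delta_{s,t}\geq\Delta_{p_t,t}>\sigma_t$.
\end{proof}

\begin{lemma}\label{desclem}
For all $t>1$ we have $\sigma_t\leq\sigma_{p_t}/2$. If $t$ is a descendant of $s$ then $\Delta_{s,t}\leq2\sigma_s$.
\end{lemma}

\begin{proof}
We have $\sigma_t<\Delta_{p_t,t}\leq\sigma_{p_t}$, and both radii are powers of two. This gives the first claim. It follows that the edges of the path from $s$ down to $t$ have lengths at most $\sigma_s,\sigma_s/2,\sigma_s/4,\dots$, which gives the second.
\end{proof}

\begin{definition}
Let $\mc U:=\set{t\in[T]}{\sigma_t\geq z\gamma_t}$, noting that $1\in\mc U$. For each trial $t$, let $v(t)$ be its deepest ancestor in $\mc U$, and let $n(t)$ be a trial outside $\mc M$ at distance $\theta_t$ from it. Define $\hat y_t:=y_{n(v(t))}$.
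\end{definition}

\begin{lemma}\label{philem}
We have $\Phi(\hat{\bs y})\leq\Psi$.
\end{lemma}

\begin{proof}
If $t\notin\mc U$ then $v(t)=v(p_t)$, so $\hat y_t=\hat y_{p_t}$. Since $1\in\mc U$, this gives $\Phi(\hat{\bs y})\leq|\mc U|$. By Lemma \ref{seplem} the set $\mc U$ is a packing.
\end{proof}

\begin{lemma}\label{lablem}
For all $t\in[T]$ we have $\hat y_t\in\mc Y_t$.
\end{lemma}

\begin{proof}
Write $v:=v(t)$, $r:=n(v)$ and $r':=n(t)$. Then $\hat y_t=y_r$ and $y_{r'}\in\mc Y_t$, so we may assume that $y_r\neq y_{r'}$. In particular $v\neq t$. Let $s$ be the child of $v$ that is an ancestor of $t$. We have $\Delta_{v,s}\leq2\sigma_s$ by construction, and $\Delta_{s,t}\leq2\sigma_s$ by Lemma \ref{desclem}. The triangle inequality and the choice of $r$ give, in turn:
\begin{align*}
\Delta_{s,r'}&\leq\theta_t+2\sigma_s & \Delta_{v,r}\leq\Delta_{v,r'}&\leq\theta_t+4\sigma_s\\
\Delta_{s,r}&\leq\theta_t+6\sigma_s & \Delta_{t,r}&\leq\theta_t+8\sigma_s
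\end{align*}
Both $r$ and $r'$ lie outside $\mc M$, and at least one of them has a label other than $y_s$. Hence $\gamma_s\leq\theta_t+6\sigma_s$. By the choice of $v$ we have $s\notin\mc U$, so $\sigma_s<z(\theta_t+6\sigma_s)$. This rearranges to $\sigma_s<z\theta_t/(1-6z)$. Therefore:
\begin{equation*}
\Delta_{t,r}\leq\theta_t+8z\theta_t/(1-6z)=\lambda\theta_t
\end{equation*}
so that $y_r\in\mc Y_t$.
\end{proof}

\begin{lemma}\label{searchlem}
The parent $p_t$ can be found in time $\bo(T)$, and in time $\bo(\ln(2/\Lambda))$ when $\bs\Delta$ has bounded doubling dimension.
\end{lemma}

\begin{proof}
The first bound comes from scanning all earlier trials. For the second we use the standard cover tree descent. For $\sigma=1,1/2,1/4,\dots$ let:
\begin{equation*}
\mc Z_\sigma:=\set{s\in[t-1]}{\sigma_s\geq\sigma\wedge\Delta_{s,t}\leq2\sigma}
\end{equation*}
so that $\mc Z_1=\{1\}$. Take $s\in\mc Z_{\sigma/2}$. If $\sigma_s\geq\sigma$ then $s\in\mc Z_\sigma$. Otherwise $\sigma_s=\sigma/2$, so $\sigma_{p_s}\geq\sigma$ and $\Delta_{p_s,t}\leq2\sigma$, which means that $p_s\in\mc Z_\sigma$.

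We can thus compute $\mc Z_{\sigma/2}$ by inspecting the elements of $\mc Z_\sigma$ and their children of radius $\sigma/2$. These trials are within $3\sigma$ of $t$, and by Lemma \ref{seplem} are more than $\sigma/2$ apart. There are hence $\bo(1)$ of them. Each trial stores its children in a list of groups, sorted by decreasing radius, and the descent keeps a pointer into this list. Each step then takes constant time, and filing $t$ under its parent takes time $\bo(\ln(2/\Lambda))$.

We stop when $\mc Z_\sigma$ is empty, which is certain once $2\sigma<\Lambda$. Every $s\in\mc H_t$ belongs to $\mc Z_{\sigma_s}$, so the descent meets all of $\mc H_t$.
\end{proof}

The parents and $\hat{\bs y}$ are determined by $\bs\Delta$, $\bs y$, $\mc M$ and $z$. Condition on the losses and apply Theorem \ref{treeth} with $\delta=1/T$. The failure event adds at most $1$ to the expected regret, so by Lemma \ref{philem}:
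\begin{equation*}
\sum_{t\in[T]}\E[\ell_{t,a_t}]\leq\sum_{t\in[T]}\E[\ell_{t,\hat y_t}]+\bo\left(\ln(KT)^5\sqrt{\Psi KT}\right)
\end{equation*}
Lemma \ref{lablem} gives $\E[\ell_{t,\hat y_t}]\leq\mu_t$. The time and space bounds follow from Lemma \ref{searchlem} and Theorem \ref{treeth}.\hfill$\blacksquare$

\section{Proof of Theorem \ref{treeth}}

We first show that a policy of small complexity is constant on the parts of a small partition into cells.

\begin{lemma}\label{partlem}
For every $\bs u\in[K]^T$ there is a set $\mc P$ of at most $12D\Phi(\bs u)$ non-empty cells such that each trial lies in exactly one of them and $\bs u$ is constant on each of them.
\end{lemma}

\begin{proof}
At time $t$, that is, just after $t$ is inserted, the list splits into maximal runs on which $\bs u$ is constant. Call the first element of a run its \emph{head}. Give each run the \emph{name} $(r,r')$, where $r$ is its head and $r'$ is the next head. For the last run take $r':=\infty$, which follows every trial in the list.

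If $u_t=u_{p_t}$ then inserting $t$ changes neither the heads nor the names. Otherwise $t$ becomes a head, and the only other trial that can become or cease to be a head is the one just after $t$. Every new name involves one of these two adjacent trials, so at most three names are new.

Define a \emph{strip} to be a name $(r,r')$ together with a maximal interval $E$ of times at which that name is present. By the above there are at most $3\Phi(\bs u)$ strips. Assign each trial $t$ to the strip of the run that contains it at time $t$. The trials assigned to the strip $(r,r',E)$ are exactly those $t\in E$ with $r\preceq t\prec r'$, and all of them have $u_t=u_r$.

Any interval of integers in $[2^h]$ is the disjoint union of its maximal dyadic subintervals, of which there are at most two of each order. Split $E$ in this way, let $I$ be one of the pieces, and let $s:=\min I$. The name $(r,r')$ is present at time $s$, so $r\in[s]$ and $r'\in[s]\cup\{\infty\}$. For $v\in[s]$ and any trial $t$, we have $v\preceq t$ if and only if $\rk_s(v)\leq\rk_s(t)$. Setting $\rk_s(\infty):=s+1$, we obtain:
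\begin{equation*}
r\preceq t\prec r'\quad\Longleftrightarrow\quad\rk_s(r)\leq\rk_s(t)<\rk_s(r')
\end{equation*}
Split this interval of ranks into at most $2(h+1)$ dyadic intervals $J$. As $I$ and $J$ vary we get at most $4D$ cells $(I,J)$, and they partition the trials assigned to the strip. Doing this for every strip, and discarding empty cells, gives $\mc P$.
\end{proof}

The next lemma controls a single update, whether by the main learner or by a challenger.

\begin{lemma}\label{steplem}
Let $q$ be a distribution with full support on a finite set $A$. Let $x\in[0,1]^A$, $a\in A$ and $0<\eta\leq\alpha\leq1$. Draw $b$ from $q$, and update $q$ at $b$ with loss $x_b$ and rate $\alpha$. Then:
\begin{equation*}
\E\left[\exp\left(\eta\left(x_b-x_a-\frac1\alpha\ln\frac{q^+(a)}{q(a)}-3\alpha|A|\right)\right)\right]\leq1
\end{equation*}
\end{lemma}

\begin{proof}
Write $\epsilon_b:=\alpha x_b$. The normalising constant of the update is:
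\begin{equation*}
Z_b=1-q(b)+\frac{q(b)^2}{q(b)+\epsilon_b}=1-\epsilon_b+\frac{\epsilon_b^2}{q(b)+\epsilon_b}
\end{equation*}
Since $e^{\epsilon_b}(1-\epsilon_b)\leq1$ and $e^{\epsilon_b}\leq3$, we have $e^{\epsilon_b}Z_b\leq1+3\alpha^2/(q(b)+\epsilon_b)$. Also $q(a)/q^+(a)=Z_b(1+\ind{b=a}\epsilon_b/q(b))$. Hence:
\begin{equation*}
\E\left[e^{\epsilon_b}\frac{q(a)}{q^+(a)}\right]=\sum_{b\in A}\big(q(b)+\ind{b=a}\epsilon_b\big)e^{\epsilon_b}Z_b\leq1+\epsilon_a+3\alpha^2|A|\leq e^{\epsilon_a+3\alpha^2|A|}
\end{equation*}
This is the claim for $\eta=\alpha$. The general case follows by Jensen's inequality for the concave function $v\mapsto v^{\eta/\alpha}$.
\end{proof}

Call an event \emph{likely} if it has probability at least $1-e^{-L}$. We use the following standard concentration bounds.

\begin{lemma}\label{conclem}
Let $W_1,\dots,W_n$ be random variables with sum $W$, adapted to a filtration.
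\begin{enumerate}
\item[(a)] If $\eta>0$ and each $e^{\eta W_t}$ has conditional mean at most $1$ given the past, then $W\leq L/\eta$ is likely.
\item[(b)] If $n\leq T$ and the $W_t$ are martingale differences in $[-1,1]$, then $W\leq\sqrt{2TL}$ is likely.
\item[(c)] If the $W_t$ are independent and lie in $[0,M]$, then $W\leq2\E[W]+ML$ is likely, and so is $W\geq\E[W]/2-ML$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Markov's inequality for $e^{\eta W}$, and (b) is the Azuma--Hoeffding inequality. For (c), apply Markov's inequality to $e^{W/M}$ and $e^{-W/M}$, using $e^v\leq1+2v$ and $e^{-v}\leq1-v/2$ for $v\in[0,1]$.
\end{proof}

\begin{definition}
Fix $\bs u$, take $\mc P$ from Lemma \ref{partlem}, and let $S:=|\mc P|\leq T$. For $c\in\mc P$ let $n_c$ be the number of trials in $c$, and let $u(c)$ be the value of $\bs u$ on $c$. Let $k$ be the least non-negative integer with $4^k\geq S/L$.
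\end{definition}

Phase $k$ is the phase whose learning rate suits $\bs u$. The definitions give:
\begin{equation}\label{kfacts}
SL/\eta_k\leq LB_k\quad;\quad B_k\leq2\sqrt{(S+L)KT}\quad;\quad k+1\leq L
\end{equation}
We will bound the regret against $\bs u$ by $400DL^2B_k$. If $\eta_k>1$ then $B_k>T$ and there is nothing to prove, so assume that $\eta_k\leq1$.

Fix $i$, and condition on any history after which phase $i$ starts, on trial $t_0$ say. Probabilities up to and including Lemma \ref{phaselem} are conditional on this history. Write $\eta:=\eta_i$ and $B:=B_i$. We have:
\begin{equation}\label{facts}
\eta\leq1\quad;\quad L/\eta\leq B\quad;\quad\sqrt{2TL}\leq B\quad;\quad\log_2(1/\eta)\leq L\quad;\quad L\geq1\quad;\quad D\geq4
\end{equation}

We study the \emph{unstopped run}, in which step 5 is ignored and phase $i$ continues until trial $T$. It agrees with the real run up to the end of the phase. In the unstopped run the weights $w$ change only on trials with $c_t=\star$, and on those trials $a_t=b_t$. As the losses and cells are fixed in advance, the sequence $(b_t,c_t)_{t\geq t_0}$ is generated without any reference to the challengers. We may therefore generate the unstopped run in three \emph{stages}:
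\begin{enumerate}
\item Draw the whole sequence $(b_t,c_t)_{t\geq t_0}$.
\item Independently draw all the $j_c$. This determines which trials are live.
\item Draw the options $o_t$ in order of time, each from the current $\pi_{c_t}$.
\end{enumerate}

Fix $\tau\in\{t_0,\dots,T\}$. Up to and including Lemma \ref{phaselem}, sums over trials are restricted to $t_0\leq t\leq\tau$, and $C$ is the credit after trial $\tau$.

\begin{definition}
Let $g_t:=\ell_{t,b_t}-\ell_{t,u_t}$. For $c\in\mc P$ define:
\begin{equation*}
R_c:=\sum_{t\in c}\ind{c_t=\star}g_t\quad;\quad X_c:=\sum_{t\in c}\ind{c_t=c}g_t\quad;\quad Y_c:=\min\big(3B,\max(0,X_c-L/\eta_k)\big)
\end{equation*}
Define also:
\begin{equation*}
R:=\sum_{c\in\mc P}R_c\quad;\quad G:=\sum_t(\ell_{t,b_t}-\ell_{t,a_t})\quad;\quad Q:=\sum_t(\ell_{t,a_t}-\ell_{t,u_t})
\end{equation*}
\end{definition}

Thus $R$ is the regret of the main learner on its own trials, $G$ is the loss saved by the challengers, and $Q$ is the regret that we wish to bound. The quantity $X_c$ is what the challenger of $c$ would save by always playing $u(c)$.

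\begin{definition}
If $i<k$ let $\mc P':=\set{c\in\mc P}{n_c\leq T/2^{k-i}}$, and otherwise let $\mc P':=\emptyset$. Let $\mc W:=\set{c\in\mc P'}{j_c=k-i\wedge Y_c>0}$.
\end{definition}

\begin{lemma}\label{mainlem}
For each $c\in\mc P$, the inequality $R_c\leq2L/\eta+3\eta Kn_c$ is likely.
\end{lemma}

\begin{proof}
Apply Lemma \ref{steplem}, with $a=u(c)$ and $\alpha=\eta$, on each trial $t\in c$ with $c_t=\star$. The ratios $q_t^+(u(c))/q_t(u(c))$ on these trials multiply to the value of $w(c,u(c))$ after trial $\tau$. By Lemma \ref{conclem}(a) it is therefore likely that:
\begin{equation*}
R_c\leq\ln(w(c,u(c)))/\eta+3\eta Kn_c+L/\eta
\end{equation*}
Step 3(c) preserves the total weight of the cells in $\mc C_t$, because $q_t^+$ sums to one. So the total weight of the non-empty cells never changes, and $w(c,u(c))\leq DTK\leq e^L$.
\end{proof}

\begin{lemma}\label{azlem}
Each of the following $S+3$ inequalities is likely:
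\begin{gather*}
C\geq G-B\quad;\quad Q\leq2R-C+B\\
\sum_{c\in\mc P'}R_c/D\leq\sum_{c\in\mc P'}X_c+B\quad;\quad X_c\leq R_c/D+B\quad(c\in\mc P)
\end{gather*}
\end{lemma}

\begin{proof}
Let $\chi_t:=1$ if $c_t=\star$, and $\chi_t:=-1$ otherwise. Then $C=\sum_t\chi_t\ell_{t,a_t}$ and $2R=\sum_t(1+\chi_t)(\ell_{t,a_t}-\ell_{t,u_t})$. Hence:
\begin{equation*}
G-C=-\sum_t\chi_t\ell_{t,b_t}\quad;\quad Q-2R+C=\sum_t\chi_t\ell_{t,u_t}
\end{equation*}
Moreover, for $c\in\mc P$:
\begin{equation*}
X_c-R_c/D=\sum_{t\in c}\big(\ind{c_t=c}-\ind{c_t=\star}/D\big)g_t
\end{equation*}
Since $c_t$ is independent of $b_t$ and of the past, all of these are sums of martingale differences in $[-1,1]$. The same holds for $\sum_{c\in\mc P'}(R_c/D-X_c)$, as $\mc P'$ is a fixed set of disjoint cells. Now apply Lemma \ref{conclem}(b) and \eqref{facts}.
\end{proof}

\begin{lemma}\label{ratelem}
Let $V:=K\sum_{t\text{ live}}\alpha_{c_t}$. Each of the following two inequalities is likely:
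\begin{equation*}
V\leq3LB\quad;\quad\sum_{c\in\mc W}Y_c\geq2^{i-k-1}\sum_{c\in\mc P'}Y_c-3LB
\end{equation*}
\end{lemma}

\begin{proof}
Condition on the first stage. This fixes each $Y_c$ and each $N_c:=\sum_t\ind{c_t=c}$. We have $V=\sum_cK\alpha_c\min(N_c,m_c)$, where the sum is over all cells. The summands are independent, and the quota makes each of them at most $K\eta T=B$. Their total mean is at most:
\begin{equation*}
\sum_cN_c\sum_{j\geq1\,:\,2^j\eta\leq1}2^{-j}K2^j\eta\leq\eta KT\log_2(1/\eta)\leq LB
\end{equation*}
So the first inequality follows from Lemma \ref{conclem}(c).

The second is trivial if $i\geq k$. Otherwise its left-hand side is $\sum_{c\in\mc P'}\ind{j_c=k-i}Y_c$. This is a sum of independent variables in $[0,3B]$ with total mean $2^{i-k}\sum_{c\in\mc P'}Y_c$, so Lemma \ref{conclem}(c) applies again.
\end{proof}

\begin{lemma}\label{challem}
The inequality $G\geq\sum_{c\in\mc W}Y_c-5V-2B$ is likely.
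\end{lemma}

\begin{proof}
Condition on the first two stages, which fixes $\mc W$, the rates and the live trials. Let $f(c):=u(c)$ for $c\in\mc W$, and $f(c):=0$ for all other cells. Give option $0$ the loss $\ell_{t,0}:=\ell_{t,b_t}$, so that $\ell_{t,o_t}=\ell_{t,a_t}$ on live trials.

On each live trial we have $\eta\leq\alpha_{c_t}\leq1$, so Lemma \ref{steplem} applies to $\pi_{c_t}$ with $a=f(c_t)$. For each cell $c$ the logarithms telescope, and their sum is at most $\ln(1/\pi(f(c)))$, where $\pi$ is the initial distribution of a challenger. Also $3(K+1)\leq5K$. By Lemma \ref{conclem}(a) it is therefore likely that:
\begin{equation}\label{chaleq}
\sum_{t\text{ live}}(\ell_{t,a_t}-\ell_{t,f(c_t)})\leq\sum_{c\text{ non-empty}}\frac1{\alpha_c}\ln\frac1{\pi(f(c))}+5V+\frac L\eta
\end{equation}

Consider the sum on the right. Since $\ln(1/\pi(0))\leq1/(DT)$, the cells outside $\mc W$ contribute at most $1/\eta\leq B$ in total. Each $c\in\mc W$ has $\alpha_c=\eta_k$, and contributes at most $L/\eta_k$ because $K(DT+1)\leq e^L$.

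Now consider the left. Each $c\in\mc W$ has $m_c=\lfloor T/2^{k-i}\rfloor\geq n_c$, so every trial with $c_t=c$ is live. On trials that are not live we have $a_t=b_t$. The left-hand side of \eqref{chaleq} thus equals $\sum_{c\in\mc W}X_c-G$, and we obtain:
\begin{equation*}
G\geq\sum_{c\in\mc W}(X_c-L/\eta_k)-5V-2B
\end{equation*}
Finally, $X_c-L/\eta_k\geq Y_c$ for all $c\in\mc W$, since $Y_c>0$.
\end{proof}

\begin{lemma}\label{phaselem}
Suppose that all $2S+6$ inequalities of Lemmas \ref{mainlem}--\ref{challem} hold. Then:
\begin{enumerate}
\item[(a)] $C\geq-18LB$.
\item[(b)] If $i\geq k$ then $Q\leq11LB-C$.
\item[(c)] If $i<k$ and $C\leq71LB$ then $Q\leq400DLB_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Combining $C\geq G-B$ and $V\leq3LB$ with Lemma \ref{challem} gives:
\begin{equation}\label{crediteq}
C\geq\sum_{c\in\mc W}Y_c-18LB
\end{equation}
which implies (a).

If $i\geq k$ then \eqref{kfacts} gives $SL/\eta\leq LB$. Summing Lemma \ref{mainlem} over $\mc P$ then gives $R\leq2SL/\eta+3B\leq5LB$. Part (b) follows from $Q\leq2R-C+B$.

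For (c), let $j:=k-i\geq1$. Every $c\in\mc P$ has $R_c\leq5B$, so $X_c\leq5B/D+B\leq3B$. Hence $X_c\leq Y_c+L/\eta_k$. By \eqref{kfacts}, Lemma \ref{ratelem} and \eqref{crediteq}:
\begin{equation*}
\sum_{c\in\mc P'}X_c\leq LB_k+\sum_{c\in\mc P'}Y_c\leq LB_k+2^{j+1}(C+21LB)\leq185LB_k
\end{equation*}
where the last step uses $2^jB=B_k$. Lemma \ref{azlem} now gives $\sum_{c\in\mc P'}R_c\leq186DLB_k$.

The cells of $\mc P\setminus\mc P'$ are disjoint and each contains more than $T/2^j$ trials, so there are at most $2^j$ of them. By Lemma \ref{mainlem}:
\begin{equation*}
\sum_{c\in\mc P\setminus\mc P'}R_c\leq2^{j+1}B+3B\leq4B_k\leq DLB_k
\end{equation*}
So $R\leq187DLB_k$. Using (a), we conclude that:
\begin{equation*}
Q\leq2R-C+B\leq374DLB_k+19LB\leq400DLB_k\qedhere
\end{equation*}
\end{proof}

We now return to the real run and add up the phases.

\begin{lemma}\label{sumlem}
With probability at least $1-5T^3e^{-L}$, the regret against $\bs u$ is at most $400DL^2B_k$.
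\end{lemma}

\begin{proof}
There are at most $T$ values of $i$, at most $T$ values of $\tau$, and $2S+6\leq5T$ inequalities for each pair. With the stated probability they all hold, for every phase that is reached. In that event we may apply Lemma \ref{phaselem} to each phase with $\tau$ equal to its last trial, even though that trial is random. Let $Q_i$ be the regret incurred in phase $i$, and let $m$ be the final phase.

The credit moves by at most $1$ per trial, so it is at most $70LB_i+1\leq71LB_i$ at the end of phase $i$. By (c), the phases before $k$ contribute at most $400kDLB_k$.

If $m\geq k$ then (a) and (b) give $Q_m\leq29LB_m$. Each phase $i$ with $k\leq i<m$ ends with credit at least $70LB_i$, so (b) gives:
\begin{equation*}
Q_i\leq-59LB_i\leq-29LB_{i+1}
\end{equation*}
The phases from $k$ onwards therefore contribute at most $29LB_k$ if $m=k$, and at most $0$ if $m>k$. The total is at most $400(k+1)DLB_k$, and $k+1\leq L$.
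\end{proof}

For each of the at most $T$ values of $\Phi$, pick a policy of least total loss among the policies of that complexity. These policies are fixed before play, and it suffices to prove the bound for them. By Lemma \ref{sumlem} and a union bound, the failure probability is at most $5T^4e^{-L}\leq\delta$. The regret bound now follows from \eqref{kfacts} and $S\leq12D\Phi(\bs u)$. Its asymptotic form follows from $D\leq L^2$.

The time bound is obtained as follows.
\begin{itemize}
\item \emph{Ranks.} Store the list in an AVL tree. Each node records the size of its subtree. For each order it also records the latest dyadic interval $I$ of that order that meets its subtree, and the number of trials of the subtree in $I\setminus\{\min I\}$. A node's record can be computed from those of its children in time $\bo(h)$, so an insertion takes time $\bo(h^2)$. On trial $t$, the prefix of the list that ends at $t$ consists of $\bo(h)$ subtrees and single nodes. For a dyadic $I$ containing $t$, the rank $\rk_{\min I}(t)$ is the size of this prefix minus its number of trials in $I\setminus\{\min I\}$. All $h+1$ ranks are thus found in time $\bo(h^2)$.
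\item \emph{Cells.} Store the cells in a binary trie indexed by $I$, each node of which holds a binary trie indexed by $J$. Nodes are created on first use, and each phase starts from an empty trie. The cells of $\mc C_t$ form $h+1$ root-to-leaf paths and are reached in time $\bo(D)$.
\item \emph{Weights.} Store each $w(c,\cdot)$ and each $\pi_c$ as a scalar times a vector, with the vector held in a lazily created binary tree of partial sums. To draw $b_t$, pick a cell of $\mc C_t$ with probability proportional to its total weight and descend its tree. The ratio $q^+(a)/q(a)$ is the same for all $a$ other than the element drawn, so an update alters one scalar and one leaf per cell. This takes time $\bo(D\ln K)$.
\end{itemize}
Each trial therefore takes $\bo(\ln(T)^2\ln K)$ time, and allocates at most that much space.\hfill$\blacksquare$

\section{Proof of Theorem \ref{lowth}}

Both parts use standard constructions. For the first we need Theorem 5.1 of \cite{ACFS}: for all $K\geq2$ and $n\geq1$ there is a distribution on loss tables in $[0,1]^{n\times K}$ under which every bandit algorithm has expected regret at least $\min(\sqrt{Kn},n)/20$ against the best action.

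Split the trials into $N$ consecutive groups, each of size at least $\lfloor T/N\rfloor\geq\max(K,T/(2N))$. Put distinct trials at distance $z$ if they share a group, and at distance $1$ otherwise. For the empty margin, and any policy that is constant on each group, every $\gamma_t$ is $1$. A packing then has at most one trial per group, and $\Psi=N$.

Draw the losses of the groups independently from the distributions above. The expected regret against the best action of each group totals at least:
\begin{equation*}
\frac N{20}\sqrt{\frac{KT}{2N}}\geq\frac{\sqrt{NKT}}{30}
\end{equation*}
Some fixed loss table attains at least this value. Take that table, and let the policy play the best action in each group.

For the second part, draw independent uniform signs $\zeta_1,\dots,\zeta_{T-2}$ and define the following distinct points of $[0,1]$:
\begin{gather*}
x_t:=\frac12+\sum_{s<t}\zeta_s2^{-s-2}\quad(t\leq T-2)\quad;\quad x^*:=\frac12+\sum_{s\leq T-2}\zeta_s2^{-s-2}\\
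x_{T-1}:=x^*-1/4\quad;\quad x_T:=x^*+1/4
\end{gather*}
Let $\Delta_{s,t}:=|x_s-x_t|$, $y_t:=1+\ind{x_t>x^*}$, $\ell_{t,a}:=\ind{a\neq y_t}$ and $\mc M:=[T-2]$. The unique nearest trial to $t$ outside the margin lies on the same side of $x^*$ as $x_t$. So $\mu_t=0$ when $\lambda=1$. Also $\gamma_t\geq1/4$ for all $t$, so $\Psi\leq1+4/z$.

For $t\leq T-2$ the sign of $x^*-x_t$ is $\zeta_t$, which is independent of everything that Learner has seen when it picks $a_t$. The expected loss is hence at least $(T-2)/2$, and this remains true for some fixed choice of signs.\hfill$\blacksquare$

\section{Proof of Theorem \ref{eucth}}

The claim is trivial if $\mc M=[T]$. Otherwise we apply Theorem \ref{mainth} with $y_t:=\tilde y(x_t)$ and $z:=1/14$. The packing estimate that we need is due to \cite{HNN}. We include a proof for completeness.

\begin{lemma}\label{euclem}
We have $\Psi\in\bo(N\ln T)$.
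\end{lemma}

\begin{proof}
Fix a packing. Its trials with $\gamma_t=1$ are more than $z$ apart, so there are $\bo(1)$ of them. For any other trial $t$ of the packing, take $s\notin\mc M$ with $y_s\neq y_t$ and $\Delta_{s,t}=\gamma_t$. The segment from $x_s$ to $x_t$ is connected, so it contains a point $x\in\mc D$. Choose $i$ with $x\in\mc B(v_i,r_i)$. Since $x_s\notin\mc B(v_i,\xi r_i)$, we have:
\begin{equation*}
\gamma_t\geq\|x_s-x\|\geq(\xi-1)r_i\quad;\quad\|x_t-v_i\|\leq\gamma_t+r_i\leq\gamma_t\xi/(\xi-1)
\end{equation*}
Group these trials by $i$ and by $j:=\lfloor\log_2(1/\gamma_t)\rfloor$. As $(\xi-1)T^{-\kappa}\leq\gamma_t\leq1$, there are $\bo(N\ln T)$ groups. The contexts of a group lie in a ball of radius $2^{-j}\xi/(\xi-1)$ and are more than $z2^{-j-1}$ apart. Comparing volumes shows that each group has $\bo(1)$ members.
\end{proof}

We have $\mu_t=\E[\ell_{t,\tilde y(x_t)}]$ outside the margin, and $\mu_t\leq1$ inside it. The theorem now follows from Theorem \ref{mainth} and Lemma \ref{euclem}.\hfill$\blacksquare$

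\end{document}
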